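# Exact Estimation Error of Constrained Maximum Likelihood in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the estimation error of the maximum-likelihood estimator in a canonical generalized linear model under an arbitrary closed convex constraint, matched or mismatched. Li, Hsieh, Zerbib and Cevher bounded this error by a multiple of a Gaussian width, assuming restricted strong convexity. For Gaussian covariates, we show that the estimator behaves like the projection of a shifted Gaussian vector onto the constraint set, with shift and variance given by three scalar equations. This identifies the error up to a factor $1+o(1)$ at every scale between $n^{-1/2}$ and a constant, with no condition on the dimension. The equations have a bounded solution exactly when the estimator is bounded and does not interpolate the data. For both Gaussian and Rademacher covariates, we also prove the Gaussian width bound with the optimal leading constant and without assuming restricted strong convexity.

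## 1 Introduction

Let $(a_1,y_1),\dots,(a_n,y_n)$ be i.i.d. observations from a canonical generalized linear model (GLM). Given $a_i\in\mathbb R^p$, the response $y_i$ has density $\exp(ys-b(s))$, where $s=\langle a_i,\theta^\natural\rangle$, with respect to a measure that is not a point mass. We assume that $b$ is finite on $\mathbb R$, so $b$ is smooth and $b''>0$. Linear, logistic and Poisson regression are examples.

If $\theta^\natural$ is known to lie in a closed convex set $\mathcal G$, such as an $\ell_1$-ball or a nuclear norm ball, the constrained maximum-likelihood (ML) estimator is

$$
\hat\theta\in\arg\min_{\theta\in\mathcal G}f_n(\theta),\qquad f_n(\theta):=\frac1n\sum_{i=1}^nL(y_i,\langle a_i,\theta\rangle),\qquad L(y,s):=b(s)-ys. \tag{1}
$$

The constraint is *matched* if $\theta^\natural$ is on the boundary of $\mathcal G$, and *mismatched* otherwise.

Write $\hat e:=\hat\theta-\theta^\natural$ and $\mathcal F:=\mathcal G-\theta^\natural$. Let $\mathcal B$ be the unit ball of the Euclidean norm $\|\cdot\|$, and let $h\sim N(0,I_p)$. The Gaussian width of $T$ is $\omega(T):=\mathbb E\sup_{v\in T}\langle h,v\rangle$. For $t\ge0$, let $\mathcal C_t$ consist of $0$ and the rays through $\mathcal F\setminus t\mathcal B$. Let $\omega_1(\mathcal C_t)$ be the width of the set of its unit vectors.

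The main result of Li, Hsieh, Zerbib and Cevher [13, Theorem 4.1 and Corollary 5.2] concerns covariates with i.i.d. standard Gaussian or Rademacher entries. It assumes that restricted strong convexity (RSC) with parameter $\mu$ holds with probability at least $1/2$. It states that, conditionally on this event,

$$
\mathbb E\|\hat e\|\le t+2\sqrt{2\pi}\,\sigma_{\max}\frac{\omega_1(\mathcal C_t)}{\mu\sqrt n}, \tag{2}
$$

where $\sigma_{\max}^2$ bounds the variances of the responses.

What is the best bound of this form, and what is the error itself? We answer both questions for signals of bounded Euclidean norm.

- For both designs, we remove the RSC assumption from (2), replace $\sigma_{\max}^2$ by the average variance, and reduce the leading constant $2\sqrt{2\pi}$ to $1+o(1)$ (Section 4). This is optimal (Section 7).
- For the Gaussian design, we replace the upper bound by an asymptotic equality, for matched and mismatched constraints alike. This is our main result, Theorem 5.1. It covers every Lipschitz function of $\hat\theta$, and its constants do not depend on $p$ or $\mathcal G$.
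- We characterize the problems to which the main result applies (Proposition 5.2).
- We give a width condition under which the classical Fisher approximation predicts the error (Section 6). Without it, the approximation can predict the rate $n^{-1/2}$ for an inconsistent estimator (Section 7).

## 2 Related Works

Error bounds up to constant factors follow from lower bounds on the curvature [16, 19] and from multiplier inequalities [17]. Without constraints, finite-sample bounds that track the signal strength are given in [5] for logistic regression and in [12] for Poisson regression.

Exact results for general convex constraints are known for least squares. Chatterjee [6] treated the Gaussian sequence model. Oymak, Thrampoulidis and Hassibi [20] treated Gaussian designs in the low-noise limit. The closest predecessor of Theorem 5.1 is due to Han [10], who characterized the error in the linear model by one fixed-point equation, from constant order down to the parametric rate up to a logarithm. His theorem allows general additive noise but is specific to the squared loss. Section 7 exhibits an effect in GLMs that has no analogue there.

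For other losses, exact results have mainly been developed for $p$ proportional to $n$ [1, 14, 21, 22, 23]. Our equations have the form familiar from these works. Loureiro et al. [14] allow non-separable convex regularizers and prove a deviation bound $C\epsilon^{-2}e^{-cn\epsilon^4}$ in that regime. This does not resolve errors of order $n^{-1/4}$ or smaller, and their growth condition excludes the Poisson loss. Zhou et al. [25] relate training and test losses in any dimension through Moreau envelopes and local Gaussian widths. The function $\Phi$ below is a dual form of their envelope.

Bellec and Kuchibhotla [3] linearize convex regularized estimators when $b''$ is bounded and Lipschitz and the error lies in a cone of small width. They deduce exact risk identities for the linear model. Corollary 6.1 is in the same spirit, but requires neither condition.

The proof of Theorem 5.1 uses the convex Gaussian min-max theorem [9, 24], and passes from optimal values to Lipschitz functions of the optimizer as in [4, 18]. Obtaining fixed points from an infinite-dimensional convex program follows [2, 4]. The additional step here is to control the auxiliary problem to precision $r/\sqrt n$, where $r$ is the size of the error, uniformly over all convex sets.

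The proof of Theorem 4.1 compares the score with a Gaussian vector in convex order. The general sub-Gaussian comparison theorem [11] loses a constant factor. We avoid this loss by combining randomized rounding, an entropy argument in the style of Marton [15], and the standard coordinatewise tensorization of convex order (see, e.g., [8]).

## 3 A Geometric Framework

Except in Section 4 and Appendix C, we assume $a_i\sim N(0,I_p)$ and, for some constant $B$,

$$
b''\le B(1+|b'|). \tag{3}
$$

Thus the variance grows at most linearly with the mean. This includes Poisson regression and every model with bounded conditional variance. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Basic Idea

Write $\theta^\natural=Ru$ with $R\geq0$ and $\|u\|=1$. Let $Z,N$ be independent standard Gaussian variables. Given $(Z,N)$, let $Y$ follow the GLM with natural parameter $RZ$.

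Consider a candidate error $e=\alpha u+v$ with $v\perp u$. Gaussian comparison replaces its training loss by the loss of the predictor $(R+\alpha)Z+\|v\|N$, after the best possible correction of size $\langle h,v\rangle/\sqrt n$. This suggests separating the model from the constraint as follows.

**Definition 3.1 (Corrected risk and width profile).** On $\mathbb H:=\mathbb R^2\times[0,\infty)$, the *corrected risk* is

$$
\Phi(\alpha,\rho,w):=\inf\left\{\mathbb E\,L\big(Y,(R+\alpha)Z+\rho N+\xi\big):\ \mathbb E\xi^2\le w^2\right\}.
$$

The *width profile* $\mathcal K$ is the set of $(\alpha,\rho,w)\in\mathbb H$ for which some square-integrable $\mathcal F$-valued function $e=e(h)$ satisfies

$$
\mathbb E\langle e,u\rangle=\alpha,\qquad(\mathbb E\|e-\alpha u\|^2)^{1/2}\le\rho,\qquad\mathbb E\langle h,e\rangle\ge w\sqrt n.
$$

The set $\mathcal K$ is convex and contains $0$. It is closed, by weak compactness in $L^2$. We will show that the minimizer of $\Phi$ over $\mathcal K$ describes $\hat\theta$.

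### 3.2 Strong Convexity in Three Dimensions

For $\lambda=(\alpha,\rho,\tau)\in\mathbb H$, let $P$ be the unique solution of

$$
P+\tau\,(b'(P)-Y)=S,\qquad S:=(R+\alpha)Z+\rho N.
$$

Define

$$
\psi:=b'(P)-Y,\qquad q:=\frac{b''(P)}{1+\tau b''(P)},\qquad\beta:=(\mathbb E\psi^2)^{1/2},\qquad\bar q:=\mathbb Eq,
$$

$$
x(\lambda):=(\alpha,\rho,\tau\beta),\qquad\gamma(\lambda):=(\mathbb E\psi Z,\ \mathbb E\psi N,\ -\beta).
$$

Put $\Lambda_M:=[-M,M]^2\times[0,M]$. The next lemma takes the place of the RSC assumption.

**Lemma 3.1.** *The function $\Phi$ is convex and continuous on $\mathbb H$, even in $\rho$, and non-increasing in $w$. For $R\le M$ and $\lambda\in\Lambda_M$, the following hold with constants depending only on $b$ and $M$.*

1. *The functions $\beta,\bar q,\gamma$ and their derivatives in $\lambda$ up to order three are bounded. Moreover $\beta$, $\bar q$ and $\partial_\tau(\tau\beta)$ are at least $c$.*
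2. *$\Phi(x(\lambda))=\mathbb EL(Y,P)$, $\nabla\Phi(x(\lambda))=\gamma(\lambda)$, and $cI_3\preceq\nabla^2\Phi(x(\lambda))\preceq CI_3$.*
3. *For a constant $r_0\in(0,1]$, every point of $\mathbb H$ within distance $r_0$ of $x(\lambda)$ belongs to $x(\Lambda_{M+1})$.*

### 3.3 Fixed-Point Equations

Let $\Pi_{\mathcal F}$ denote Euclidean projection onto $\mathcal F$. For $\lambda\in\mathbb H$, set

$$
m:=\alpha-\frac{\mathbb E\psi Z}{\bar q},\qquad\sigma:=\frac{\beta}{\bar q\sqrt n},\qquad e^\circ:=\Pi_{\mathcal F}(mu+\sigma h).
$$

The fixed-point equations, in the unknowns $\alpha\in\mathbb R$ and $\rho,\tau\ge0$, are

$$
\alpha=\mathbb E\langle e^\circ,u\rangle,\qquad\alpha^2+\rho^2=\mathbb E\|e^\circ\|^2,\qquad\tau\beta=\frac{\mathbb E\langle h,e^\circ\rangle}{\sqrt n}. \tag{4}
$$

For a solution, we call $r:=(\alpha^2+\rho^2)^{1/2}$ the *predicted error*.

**Lemma 3.2.** *A point $\lambda$ solves (4) if and only if $x(\lambda)$ minimizes $\Phi$ over $\mathcal K$. There is at most one solution.*

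## 4 Optimal Error Bound in Terms of the Gaussian Width

Define the residuals, their average variance, and the Fisher information by

$$
\varepsilon_i:=y_i-b'(\langle a_i,\theta^\natural\rangle),\qquad\bar\sigma^2:=\mathbb E\varepsilon_1^2,\qquad H:=\mathbb E\big[b''(\langle a_1,\theta^\natural\rangle)a_1a_1^T\big].
$$

Put $\|v\|_H:=\|H^{1/2}v\|$ and

$$
d_t:=\omega\big((H^{1/2}\mathcal C_t)\cap\mathcal B\big),\qquad\mu_t:=\inf\{\|v\|_H^2:v\in\mathcal C_t,\ \|v\|=1\}.
$$

We assume $\mathcal C_t\ne\{0\}$, since otherwise $\|\hat e\|\le t$ trivially.

**Theorem 4.1.** *Let the entries of the covariates be all i.i.d. standard Gaussian or all i.i.d. Rademacher. Suppose $\|\theta^\natural\|\le M$ and $\mathbb E\varepsilon_1^4\le M$. For every $\delta\in(0,1)$ there is $C=C(b,M,\delta)$ with the following property. For every $t\ge0$, there are an event $\mathcal E$ and a random variable $X\geq0$ with*

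$$
\mathbb P(\mathcal E)\ge1-\frac{C(1+d_t)^2}{n},\qquad(\mathbb EX^2)^{1/2}\le\frac{(1+\delta)d_t+C}{\sqrt n},
$$

*such that on $\mathcal E$ the estimator exists, and every minimizer satisfies $\|\hat e\|\le t$ or $\|\hat e\|_H\le X$. Moreover,*

$$
\mathbb E\big[\|\hat e\|\,\mathbf 1_{\mathcal E}\big]\le t+\frac{(1+\delta)\,\bar\sigma\,\omega_1(\mathcal C_t)+C}{\mu_t\sqrt n}. \tag{5}
$$

*Remark.* The fourth moment is automatically bounded under (3). For a Rademacher design it is also bounded, for every $b$, when $\|\theta^\natural\|_1$ is bounded.

To compare (5) with (2), take $t=0$ and $1\ll\omega_1(\mathcal C_0)^2\ll n$. Then $\mathbb P(\mathcal E)\to1$ and $\bar\sigma\le\sigma_{\max}$. Any RSC parameter valid with probability $1/2$ satisfies $\mu\le\mu_0+o(1)$, by the law of large numbers for the Hessian in a single direction. Hence (5) improves (2) by at least the factor $2\sqrt{2\pi}-o(1)$.

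## 5 Exact Error for Matched and Mismatched Constraints

Bounds such as (5) pass from $\mathcal F$ to a cone, and so discard part of its geometry. The equations (4) retain it.

**Theorem 5.1.** *Fix $M$ and $k\ge4$. There are constants $c,C$, depending only on $b,M,k$, with the following property. Suppose $R\le M$ and (4) has a solution $\lambda$ with $r\le M$ and $\tau\le M$. Let $\varphi:\mathbb R^p\to\mathbb R$ be $1$-Lipschitz, and let $n^{-1/2}\le\eta\le c$. With probability at least $1-C(\eta\sqrt n)^{-k}$, the estimator exists, and every minimizer satisfies*

$$
\big|\varphi(\hat e)-\mathbb E\varphi(e^\circ)\big|\le C\sqrt{\eta(r+\eta)},\qquad\big|f_n(\hat\theta)-\Phi(x(\lambda))\big|\le C\eta.
$$

*In particular, along any sequence of such problems,*

$$
\|\hat\theta-\theta^\natural\|=r+O_{\mathbb P}\big(r^{1/2}n^{-1/4}+n^{-1/2}\big).
$$

*Thus $\|\hat\theta-\theta^\natural\|/r\to1$ in probability whenever $nr^2\to\infty$.*

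The next result says when the hypothesis holds. Let

$$
\mathrm{Dev}(\theta):=f_n(\theta)-\frac1n\sum_i\inf_sL(y_i,s)
$$

be the deviance divided by $2n$. It measures how far $\theta$ is from interpolating the data.

**Proposition 5.2.** *Let $R\le M$ and $\kappa:=(1+\omega(\mathcal F\cap\mathcal B))/\sqrt n$. There are constants $c,C$, depending only on $b$ and $M$, such that (4) has a solution with $r,\tau\le C$ in each of the following cases.*

*(a) $\kappa\le c$. In this case $r^2+\tau\le C\kappa$.*

*(b) The model is logistic or Poisson, $\mathcal F\subseteq M\mathcal B$, and $\omega(\mathcal F)\le M\sqrt n$.*

*(c) $n\ge C$, and with probability at least $1/2$ there is a minimizer with $\|\hat e\|\le M$ and $\mathrm{Dev}(\hat\theta)\ge1/M$.*

*Conversely, if (4) has a solution with $r,\tau\le M$, then $\|\hat e\|\le M+1$ and $\mathrm{Dev}(\hat\theta)\ge c$ with probability tending to one as $n\to\infty$.*

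Theorem 5.1 therefore covers the entire regime in which the estimator is bounded and does not interpolate.

## 6 Applications

Two special cases serve as checks on (4). For $b(s)=s^2/2$, one finds $m=0$ and $\sigma^2=(1+r^2)/n$. The second equation in (4) is then Han's equation, and boundedness of $\tau$ is his non-degeneracy condition [10]. For logistic regression with $\mathcal G=\mathbb R^p$, the equations become $\mathbb E\psi Z=0$, $\tau\bar q=p/n$ and $\rho^2p/n=\tau^2\beta^2$. This is the system of Sur and Candès [22].

For a general model and constraint, classical asymptotics suggest approximating $\hat e$ by

$$
e^F:=\arg\min_{e\in\mathcal F}\big\|e-(nH)^{-1/2}h\big\|_H,\qquad r_F^2:=\mathbb E\|e^F\|_H^2.
$$

**Corollary 6.1.** *In case (a) of Proposition 5.2, with $c$ small enough,*

$$
\big(\mathbb E\|e^\circ-e^F\|^2\big)^{1/2}\le C\big(\sqrt\kappa\,r_F+\kappa^2+n^{-1/2}\big). \tag{6}
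$$

*Consequently, if $\kappa\to0$, $nr_F^2\to\infty$ and $\kappa^2=o(r_F)$, then $\|\hat e\|_H/r_F\to1$ in probability.*

For example, let $\mathcal G$ be an $\ell_1$-ball of bounded radius, and let $\log p=O(\sqrt n)$. Then $\kappa^2=O(n^{-1/2})$, so $\|\hat e\|_H/r_F\to1$ whenever $nr_F^2\to\infty$. This holds at every $\theta^\natural\in\mathcal G$, sparse or not. To first order, a mismatched radius therefore costs in the GLM exactly what it costs in the Gaussian model that defines $e^F$.

## 7 Sharpness of the Results

**The constant in Theorem 4.1.** Let $\mathcal F$ be any closed convex cone. Then $\sqrt n\|e^F\|_H=\|\Pi_{H^{1/2}\mathcal F}(h)\|$ has mean $d_0$ and variance at most one. Also $\kappa\asymp(1+d_0)/\sqrt n$, by (10) in Appendix C. Corollary 6.1 gives

$$
\sqrt n\,\|\hat e\|_H/d_0\to1\quad\text{in probability, whenever }1\ll d_0^2\ll n.
$$

So the leading constant is attained for every such cone and every model satisfying (3). If the cone is orthogonal to $u$, then $\|\cdot\|_H=\bar\sigma\|\cdot\|$ on it, and (5) is attained as well.

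**The range of Theorem 5.1.** The condition $nr^2\to\infty$ cannot be dropped from the last assertion. For fixed $p$ and no constraint, $\sqrt n\|\hat e\|$ has a non-degenerate limit.

**The term $\kappa^2$ in (6).** Consider logistic regression with $R>0$ fixed. For a small fixed $\kappa_0>0$, take

$$
p=\lfloor\kappa_0^2n^2\rfloor,\qquad\mathcal F=\{su+v:\ |s|\le1,\ v\perp u,\ \|v\|\le n^{-1/2}\}.
$$

Here $r_F=O(n^{-1/2})$ and $\kappa\to\kappa_0$, so Proposition 5.2(a) applies.

The projection onto $\mathcal F$ acts separately on the two components. Hence $\rho\to0$ and $\tau\beta\to\kappa_0$, so $\tau\asymp\kappa_0$. Since $|m|\le C(r+\tau)\le1/2$, also $\alpha-m\to0$, that is, $\mathbb E\psi Z\to0$.

At $\lambda=0$ we have $\partial_\tau\psi=-\psi b''$ and $\partial_\tau^2\psi=2\psi(b'')^2+\psi^2b'''$, with the derivatives of $b$ evaluated at $RZ$. There, $\mathbb E[\psi\mid Z]=0$ and $\mathbb E[\psi^2\mid Z]=b''$. Taylor's formula gives

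$$
\mathbb E\psi Z=\alpha\,\mathbb E[Z^2b''(RZ)]+\frac{\tau^2}2\,\mathbb E[Zb''(RZ)b'''(RZ)]+O(\alpha^2+|\alpha|\tau+\tau^3+\rho).
$$

In the logistic model, $sb'''(s)<0$ for $s\ne0$. Therefore $\alpha\ge c\kappa_0^2$ for large $n$. By Theorem 5.1 the ML estimator is inconsistent, although the Fisher approximation predicts the parametric rate.

## 8 Discussion

Theorem 5.1 extends to $a_i\sim N(0,\Sigma)$ with $\Sigma$ invertible, by applying it to $\Sigma^{1/2}\theta^\natural$ and $\Sigma^{1/2}\mathcal G$. No bound on the condition number is needed.

Our constants depend on the signal strength, and we have not tracked this dependence. The fluctuation bound in Theorem 5.1 has the same order as that in [6], and we do not claim that it is optimal. For Rademacher designs we prove the upper bound with optimal constant, but not an exact formula for every convex set.

## Appendix A: Proof of Lemma 3.1

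**Moments.** By (3), $1+|b'(s+t)|\le e^{B|t|}(1+|b'(s)|)$. Hence

$$
b(s+t)-b(s)-tb'(s)\le Ct^2(1+|b'(s)|)\qquad\text{for }|t|\le1.
$$

The left side is the log-moment generating function of the centered response. So for $j\geq2$, its $j$-th absolute moment and the cumulant $|b^{(j)}(s)|$ are at most $C_j(1+|b'(s)|)^{j/2}$. In particular, $Y$ has all moments.

Since $b'(S)-b'(P)$ has the sign of $S-P=\tau\psi$, we have

$$
|\psi|\le|b'(S)-Y|. \tag{7}
$$

Let a dot denote a directional derivative in $\lambda$. Then

$$
\dot P=\frac{\dot S-\psi\dot\tau}{1+\tau b''(P)},\qquad\dot\psi=q(\dot S-\psi\dot\tau).
$$

Thus all derivatives of $\psi$ and $q$ are polynomials in $Z,N,\psi,\tau$, $(1+\tau b''(P))^{-1}$ and the $b^{(j)}(P)$. Because $|b'(P)|\le|Y|+|\psi|$, their suprema over $\Lambda_M$ have all moments, uniformly for $R\le M$. The same holds for $L(Y,P)$. We may therefore differentiate under the expectation.

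These expectations are jointly continuous in $(R,\lambda)$. Indeed, the law of $(Z,N,Y)$ is continuous in $R$ in total variation, and the integrands are continuous and uniformly integrable.

**Parts 1 and 3.** Given $(Z,N)$, the variable $\psi$ is strictly decreasing in $Y$, and $Y$ is not constant. So $Z,N,\psi$ are linearly independent, and $\beta>0$. Also $\bar q>0$ and

$$
\partial_\tau(\tau\beta)=\beta^{-1}\,\mathbb E\frac{\psi^2}{1+\tau b''(P)}>0.
$$

Compactness gives part 1. Part 3 follows from part 1 on $\Lambda_{M+1}$ and the intermediate value theorem in $\tau$.

**Part 2.** Convexity, evenness and monotonicity of $\Phi$ follow from its definition. Let $x'=(\alpha',\rho',w')\in\mathbb H$, $S'=(R+\alpha')Z+\rho'N$ and $\mathbb E\xi^2\le w'^2$. Convexity of $L$ and the Cauchy–Schwarz inequality give

$$
\mathbb EL(Y,S'+\xi)\ge\mathbb EL(Y,P)+\mathbb E\psi(S'-S+\xi+\tau\psi)\ge\mathbb EL(Y,P)+\langle\gamma(\lambda),x'-x(\lambda)\rangle. \tag{8}
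$$

Equality holds for $x'=x(\lambda)$ and $\xi=-\tau\psi$. So $\Phi(x(\lambda))=\mathbb EL(Y,P)$, and $\gamma(\lambda)$ is a subgradient there. It depends smoothly on $x(\lambda)$, so it is the gradient. Taking $\tau=0$ also shows that $\Phi$ is continuous at the boundary of $\mathbb H$.

Finally, $\beta\dot\beta=\mathbb E\psi\dot\psi$, so $\dot\beta^2\le\mathbb E\dot\psi^2$. Hence

$$
\langle\dot\gamma,\dot x\rangle=\mathbb E\dot\psi\dot S-\dot\beta(\beta\dot\tau+\tau\dot\beta)=\mathbb E\frac{\dot\psi^2}{q}-\tau\dot\beta^2\ge\mathbb E\left[\frac{q^2}{b''(P)}(\dot\alpha Z+\dot\rho N-\dot\tau\psi)^2\right].
$$

By linear independence, the last form is positive definite in $\dot\lambda$. Compactness and part 1 give the Hessian bounds. ∎

## Appendix B: Proof of Lemma 3.2

Write $x(\lambda)=(\alpha,\rho,w)$. Gaussian integration by parts gives $\mathbb E\psi N=\rho\bar q$, so $\gamma=(\bar q(\alpha-m),\bar q\rho,-\beta)$. The projection $e^\circ$ is characterized by

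$$
\langle e^\circ-mu-\sigma h,\ e-e^\circ\rangle\ge0\qquad\text{for all }e\in\mathcal F. \tag{9}
$$

Suppose $\lambda$ solves (4). Then $e^\circ$ witnesses $x(\lambda)\in\mathcal K$. Let $e$ witness $x'=(\alpha',\rho',w')\in\mathcal K$. Since $\mathbb E\langle e^\circ-\alpha u,u\rangle=0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\langle e^\circ-\alpha u,e-e^\circ\rangle\le\rho(\rho'-\rho).
$$

Multiplying (9) by $\bar q$ and taking expectations yields $\langle\gamma,x'-x(\lambda)\rangle\ge0$. So $x(\lambda)$ is a minimizer. It is the only one by Lemma 3.1, and $\lambda\mapsto x(\lambda)$ is injective.

Conversely, let $x(\lambda)$ be a minimizer with witness $e_0$. For $s\in[0,1]$, set $e_s:=e_0+s(e^\circ-e_0)$ and

$$
\alpha_s:=\mathbb E\langle e_s,u\rangle,\qquad\rho_s:=(\mathbb E\|e_s-\alpha_su\|^2)^{1/2},\qquad w_s:=\mathbb E\langle h,e_s\rangle/\sqrt n.
$$

Monotonicity of the projection gives $\mathbb E\langle h,e^\circ\rangle\ge0$. So $(\alpha_s,\rho_s,w_s)\in\mathcal K$. First-order optimality and $2\rho(\rho_s-\rho)\le\rho_s^2-\rho^2$ give

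$$
\bar q(\alpha-m)(\alpha_s-\alpha)+\tfrac12\bar q(\rho_s^2-\rho^2)-\beta(w_s-w)\ge0.
$$

At $s=0$ this forces $\rho_0=\rho$ and $w_0=w$. Differentiating at $s=0$ then gives $\mathbb E\langle e_0-mu-\sigma h,e^\circ-e_0\rangle\ge0$. Adding (9) with $e=e_0$ shows that $e_0=e^\circ$ almost surely. Hence (4) holds. ∎

## Appendix C: Proof of Theorem 4.1

We may assume that $\delta$ is small. It suffices to prove the bounds with $1+C_0\delta$ in place of $1+\delta$, where $C_0=C_0(b,M)$. We may also assume that $n$ exceeds a constant, since otherwise we can take $\mathcal E=\emptyset$ and $X=0$.

Let $A$ have rows $a_i^T$, and set $s_i:=\langle a_i,\theta^\natural\rangle$ and $T:=\{v\in\mathcal C_t:\|v\|_H\le1\}$.

### C.1 The Fisher Information

We have $\mathbb Eb''(s_1)^2\le\mathbb E\varepsilon_1^4\le M$, and $\mathbb E\langle a_1,v\rangle^4\le3$ for unit $v$. The Cauchy–Schwarz inequality gives $H\preceq CI_p$ and

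$$
\mathbb E\big[\langle a_1,v\rangle^2\mathbf 1_{|s_1|>4M}\big]\le1/2.
$$

Since $b''\ge c$ on $[-4M,4M]$, it follows that $H\succeq cI_p$. Likewise $\bar\sigma\ge c$.

Bessel's inequality for the orthogonal variables $a_{1j}a_{1l}-\mathbf 1_{j=l}$, $j\le l$, gives $\|H-\bar\sigma^2I_p\|_F^2\le2M$. So $\|H^{1/2}-\bar\sigma I_p\|_F\le C$. Since $d_t=\mathbb E\sup_{v\in T}\langle H^{1/2}h,v\rangle$, we obtain

$$
c(\mathcal C_t\cap\mathcal B)\subseteq T\subseteq C(\mathcal C_t\cap\mathcal B),\qquad|\bar\sigma\,\omega(T)-d_t|\le C. \tag{10}
$$

### C.2 The Score

**Lemma C.1.** *For every $\delta>0$ there is $\delta'>0$ with the following property. Let $U=\sum_ic_i(\zeta_i-\mathbb E\zeta_i)$, where the $\zeta_i$ are independent, possibly biased signs, $\sum_ic_i^2\le1$, and $\max_i|c_i|\le\delta'$. Then $\mathbb EF(U)\le\mathbb EF((1+\delta)N)$ for every convex $F$.*

*Proof.* The means agree, and the hypotheses also hold for $-U$. So it suffices to treat $F(z)=(z-x)_+$ with $x\ge0$.

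Hoeffding's inequality gives $\mathbb P(U>x)\le e^{-x^2/2}\le\mathbb P((1+\delta)N>x)$ for $x\ge x_0(\delta)$. Integrating settles the range $x\ge x_0$.

Let $U_i$ be the summands and $\varsigma^2\le1$ their total variance, which we may assume positive. The Wasserstein form of the Berry–Esseen theorem [7] states that

$$
W_1(U,\varsigma N)\le C\varsigma^{-2}\sum_i\mathbb E|U_i|^3.
$$

The right side is at most $2C\delta'$. So $\mathbb E(U-x)_+\le\mathbb E(N-x)_++2C\delta'$. The difference $\mathbb E((1+\delta)N-x)_+-\mathbb E(N-x)_+$ has a positive minimum on $[0,x_0]$, so a small $\delta'$ suffices. ∎

Let $F(z):=\sup_{v\in T}\langle z,v\rangle$. It is non-negative, convex, positively homogeneous and $C$-Lipschitz. By the Gaussian Poincaré inequality, $\|F(h)\|_{L^2}\le\omega(T)+C$. We claim that

$$
\|F(A^T\varepsilon)\|_{L^2}\le\sqrt n\,\big((1+C_0\delta)\bar\sigma\,\omega(T)+C\big). \tag{11}
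$$

**Case 1: Gaussian entries.** The component of $A^T\varepsilon$ along $u$ has $L^2$-norm at most $C\sqrt n$. The orthogonal component has the law of $\|\varepsilon\|h^\perp$, where $h^\perp$ is the projection of an independent $h$ onto $u^\perp$. By Jensen's inequality, $\|F(h^\perp)\|_{L^2}\le\|F(h)\|_{L^2}$. This proves (11).

**Case 2: Rademacher entries.** The residual $\varepsilon_i$ may determine $a_i$ completely, so we first discretize it. Round each $\varepsilon_i$ independently to a neighbouring point $\tilde\varepsilon_i\in\delta\mathbb Z$, so that $\mathbb E[\tilde\varepsilon_i\mid A,y]=\varepsilon_i$. Then $\mathbb E\tilde\varepsilon_i^2\le\bar\sigma^2+\delta^2$ and $\mathbb E\tilde\varepsilon_i^4\le C$. By Jensen's inequality, it suffices to bound $\|F(A^T\tilde\varepsilon)\|_{L^2}$.

Let $\bar a_{ij}:=\mathbb E[a_{ij}\mid\tilde\varepsilon_i,a_{i1},\dots,a_{i,j-1}]$. Write $A^T\tilde\varepsilon=D+U$, where

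$$
D_j:=\sum_i\tilde\varepsilon_i\bar a_{ij},\qquad U_j:=\sum_i\tilde\varepsilon_i(a_{ij}-\bar a_{ij}).
$$

We first bound $D$. Put $\pi(x):=\mathbb P(\tilde\varepsilon_1=x)$. The law of $a_1$ given $\tilde\varepsilon_1=x$ has density at most $1/\pi(x)$ with respect to the uniform law. The chain rule for relative entropy and Pinsker's inequality therefore give

$$
\sum_j\mathbb E[\bar a_{1j}^2\mid\tilde\varepsilon_1=x]\le2\log(1/\pi(x)).
$$

Also $\mathbb E\tilde\varepsilon_i\bar a_{ij}=\mathbb E\varepsilon_ia_{ij}=0$. Using independence of the rows and $\pi\log(1/\pi)\le\pi|x|+e^{-|x|}$, we get

$$
\mathbb E\|D\|^2\le2n\sum_{x\in\delta\mathbb Z}x^2\pi(x)\log(1/\pi(x))\le Cn.
$$

For $U$, set $\varsigma_n:=\max(\|\tilde\varepsilon\|,\|\tilde\varepsilon\|_\infty/\delta')$. Condition on $\tilde\varepsilon$ and the first $j-1$ columns of $A$. Then $U_1,\dots,U_{j-1}$ are fixed, and the entries of column $j$ are independent signs with means $\bar a_{ij}$.

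Apply Lemma C.1 to the convex function $F^2$, one coordinate at a time, for $j=p,p-1,\dots,1$. Each step replaces $U_j$ by $(1+\delta)\varsigma_nh_j$, with $h$ independent of everything else. We obtain

$$
\mathbb EF(U)^2\le(1+\delta)^2\,\mathbb E\varsigma_n^2\;\mathbb EF(h)^2.
$$

The fourth moment bound gives $\mathbb E\varsigma_n^2\le n(\bar\sigma^2+\delta^2)+C\sqrt n$. Since $F(D+U)\le F(U)+C\|D\|$, this proves (11) for large $n$.

### C.3 The Curvature

For $v\in T$, define

$$
\phi_v(a_i):=b''(s_i)\mathbf 1_{|s_i|\le K}\min(\langle a_i,v\rangle^2,K^2).
$$

Hölder's and Chebyshev's inequalities give $\mathbb E\phi_v\ge\|v\|_H^2-CK^{-1/2}$. Fix $K$ so that this loss is at most $\delta$.

The variable $\sup_{v\in T}|n^{-1}\sum_i\phi_v(a_i)-\mathbb E\phi_v|$ has mean at most $C\omega(T)/\sqrt n$. This follows from symmetrization, contraction, and the comparison of Rademacher with Gaussian averages. Its variance is at most $C/n$ by bounded differences. Let $\mathcal E_1$ be the event that it is at most $\delta$.

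Choose $r_1>0$ so that $b''(s+x)\ge(1-\delta)b''(s)$ for $|s|\le K$ and $|x|\le Kr_1$. On $\mathcal E_1$, for all $v\in\mathcal C_t$ with $\|v\|_H=1$ and all $\ell>0$, monotonicity of $b'$ gives

$$
\frac{d}{d\ell}f_n(\theta^\natural+\ell v)\ge(1-3\delta)\min(\ell,r_1)-\frac{F(A^T\varepsilon)}n.
$$

Set $X:=F(A^T\varepsilon)/(n(1-3\delta))$ and $\mathcal E:=\mathcal E_1\cap\{X<r_1\}$. The bounds on $\mathbb EX^2$ and $\mathbb P(\mathcal E)$ follow from (10), (11) and Markov's inequality.

On $\mathcal E$, any $e\in\mathcal F$ with $\|e\|>t$ and $\|e\|_H>X$ has strictly larger loss than the feasible point $Xe/\|e\|_H$. So minimizers exist by compactness, and they satisfy the stated alternative.

Finally, (5) follows from (11). Indeed, $\|e\|\le\mu_t^{-1/2}\|e\|_H$ on $\mathcal C_t$, and $\omega(T)\le\mu_t^{-1/2}(\omega_1(\mathcal C_t)+1)$. ∎

## Appendix D: Proof of Theorem 5.1

Write $x^*:=x(\lambda)=(\alpha,\rho,w)$, $\gamma^*:=\gamma(\lambda)$ and $\Delta:=\eta(r+\eta)$.

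Let $z_i:=\langle a_i,u\rangle$. Let $\mathbf N=(N_1,\dots,N_n)$ and $h$ be standard Gaussian vectors, independent of each other and of the data. Define $\Phi_n,\beta_n,x_n,\gamma_n$ as in Section 3, using the empirical law of $(z_i,N_i,y_i)$. Inequality (8) holds for this law too. So $\gamma_n(\lambda')$ is a subgradient of $\Phi_n$ at $x_n(\lambda')$, for every $\lambda'$.

For $e\in\mathbb R^p$ with component $v$ orthogonal to $u$, put

$$
\chi(e):=\big(\langle e,u\rangle,\ \|v\|,\ \langle h,v\rangle/\sqrt n\big).
$$

Write $e^\circ=\alpha^\circ u+v^\circ$, $\chi^\circ:=\chi(e^\circ)=(\alpha^\circ,\rho^\circ,w^\circ)$, and $h_u:=\langle h,u\rangle$.

### D.1 Gaussian Comparison

We use the convex Gaussian min-max theorem in the form that allows an auxiliary variable.

**Theorem D.1 ([9, 18, 24]).** *Let $W\in\mathbb R^{n\times d}$, $\mathbf N\in\mathbb R^n$ and $h\in\mathbb R^d$ have independent standard Gaussian entries. Let $\mathcal S\subset\mathbb R^d\times\mathbb R^n$ and $\mathcal U\subset\mathbb R^n$ be compact, and let $Q$ be continuous. Set*

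$$
V_1:=\min_{(v,\zeta)\in\mathcal S}\max_{\nu\in\mathcal U}\ \langle\nu,Wv\rangle+Q(v,\zeta,\nu),
$$

$$
V_2:=\min_{(v,\zeta)\in\mathcal S}\max_{\nu\in\mathcal U}\ \|v\|\langle\mathbf N,\nu\rangle-\|\nu\|\langle h,v\rangle+Q(v,\zeta,\nu).
$$

*Then $\mathbb P(V_1\le s)\le2\,\mathbb P(V_2\le s)$ for all $s$. If the sets are convex and $Q$ is convex-concave, then also $\mathbb P(V_1>s)\le2\,\mathbb P(V_2>s)$.*

Let $\mathcal F'\subseteq\mathcal F$ be closed and deterministic, and let $\ell$ be a function of $(z,y)$. Define the events

$$
\mathcal P(\mathcal F',\ell):=\{\exists e\in\mathcal F':f_n(\theta^\natural+e)\le\ell\},
$$

$$
\mathcal A(\mathcal F',\ell):=\{\exists e\in\mathcal F':\chi(e)\in\mathbb H,\ \Phi_n(\chi(e))\le\ell\}.
$$

We claim that

$$
\mathbb P(\mathcal P(\mathcal F',\ell))\le2\,\mathbb P(\mathcal A(\mathcal F',\ell)),\qquad\mathbb P(\mathcal P(\mathcal F,\ell)^c)\le2\,\mathbb P(\mathcal A(\mathcal F,\ell)^c). \tag{12}
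$$

Condition on $(z,y)$. The restriction $W$ of the design matrix to $u^\perp$ remains standard Gaussian. Let $\mathcal S$ be the set of pairs $(v,\zeta)\in u^\perp\times\mathbb R^n$ such that, for some $\alpha'$,

$$
\alpha'u+v\in\mathcal F',\qquad\frac1n\sum_iL\big(y_i,(R+\alpha')z_i+\zeta_i\big)\le\ell.
$$

Restricting $(\alpha',v,\zeta)$ to growing balls exhibits $\mathcal S$ as an increasing union of compact sets. These are convex when $\mathcal F'=\mathcal F$.

Apply Theorem D.1 to each of them, with $\mathcal U$ the unit ball, $Q=-\langle\nu,\zeta\rangle$ and $s=0$. The event $V_1\le0$ says that $Wv=\zeta$ for some pair. The event $V_2\le0$ says that $\|\zeta-\|v\|\mathbf N\|\le\langle h,v\rangle$ for some pair. Passing to the union gives (12).

### D.2 A Good Event

Define

$$
\bar f:=\mathbb E[\Phi_n(x^*)\mid z,y],\qquad V(h):=\min_{e\in\mathcal F}\left\{\tfrac12\|e\|^2-\langle mu+\sigma h,e\rangle\right\}.
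$$

Let $\mathcal E$ be the event on which the following hold.

- **(E1)** $\sup_{\Lambda_{M+2}}\|\gamma_n-\gamma\|\le\eta$ and $|\Phi_n(x_n(\lambda))-\Phi(x^*)|\le\eta$.
- **(E2)** $|\alpha^\circ-\alpha|$, $|\rho^\circ-\rho|$, $|h_u|/\sqrt n$ and $|\varphi(e^\circ)-\mathbb E\varphi(e^\circ)|$ are at most $\eta$.
- **(E3)** $|V-\mathbb EV|\le\Delta$ and $|\Phi_n(x^*)-\bar f|\le\Delta$.

We show that $\mathbb P(\mathcal E^c)\le C(\eta\sqrt n)^{-k}$. By Markov's inequality, it suffices to bound the $L^k$-norms in (E1) and (E2) by $Cn^{-1/2}$, and those in (E3) by $Cn^{-1/2}(r+n^{-1/2})$.

For (E1), consider the centered empirical means of $\psi Z$, $\psi N$, $\psi^2$, of their first derivatives in $\lambda$, and of $L(Y,P)$. By Appendix A and the Marcinkiewicz–Zygmund inequality, each has $L^k$-norm at most $Cn^{-1/2}$ at every point of $\Lambda_{M+2}$. Since $k>3$, the Sobolev embedding of $W^{1,k}(\Lambda_{M+2})$ into the continuous functions bounds the suprema of the first three. We then use $|\beta_n-\beta|\le|\beta_n^2-\beta^2|/\beta$.

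For the rest, we use the Gaussian Poincaré inequality $\|F-\mathbb EF\|_{L^k}\le C_k\|\nabla F\|_{L^k}$.

The map $h\mapsto e^\circ$ is $\sigma$-Lipschitz, and $\sigma\le Cn^{-1/2}$. By (4), $\mathbb E\alpha^\circ=\alpha$ and

$$
\rho^2-(\mathbb E\rho^\circ)^2=\operatorname{Var}\alpha^\circ+\operatorname{Var}\rho^\circ\in[0,2\sigma^2].
$$

This gives (E2). Next, $\nabla V=-\sigma e^\circ$ and $\|e^\circ\|_{L^k}\le r+C\sigma$. This gives the first part of (E3).

Finally, fix $(z,y)$ and put $S_i:=(R+\alpha)z_i+\rho N_i$. As a function of $\mathbf N$, $\Phi_n(x^*)$ is convex, with gradient

$$
\frac\rho n\big(b'(S_i+\xi_i)-y_i\big)_{i\le n},
$$

where $\xi$ is an optimal correction. By the optimality conditions, either $b'(S_i+\xi_i)=y_i$ for all $i$, or there is $\tau'\ge0$ with $\xi_i=-\tau'(b'(S_i+\xi_i)-y_i)$ for all $i$. By (7), the gradient has norm at most $\rho n^{-1}(\sum_i(b'(S_i)-y_i)^2)^{1/2}$. Its $L^k$-norm is therefore at most $C\rho n^{-1/2}$. Applying the Poincaré inequality conditionally on $(z,y)$ completes (E3).

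### D.3 The Auxiliary Problem

We work on $\mathcal E$, with $\eta$ below a sufficiently small constant.

**Step 1: The remainder.** Let $x=(\alpha',\rho',w')\in\mathbb H$ be within distance $r_0$ of $x^*$. Then $x=x(\alpha',\rho',\tau')$ for some $\tau'\le M+1$. On $[0,M+2]$, the continuous function $s\mapsto s\beta_n(\alpha',\rho',s)$ vanishes at $0$. It is within $C\eta$ of $s\beta(\alpha',\rho',s)$, whose slope is at least $c$. So it equals $w'$ at some $\tau_n$ with $|\tau_n-\tau'|\le C\eta$.

Thus $\Phi_n$ has a subgradient at $x$ within $C\eta$ of $\nabla\Phi(x)$. Define

$$
D(x):=\Phi_n(x)-\Phi_n(x^*)-\langle\gamma^*,x-x^*\rangle.
$$

Integrating along segments and using Lemma 3.1 gives, for $\|x-x^*\|\le r_0$,

$$
c\|x-x^*\|^2-C\eta^2\le D(x)\le C\|x-x^*\|^2+C\eta^2. \tag{13}
$$

Since $D$ is convex and $D(x^*)=0$, it follows that on all of $\mathbb H$,

$$
D(x)\ge c\min\big(\|x-x^*\|^2,\|x-x^*\|\big)-C\eta^2. \tag{14}
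$$

Also $\|x_n(\lambda)-x^*\|\le M\eta$. So (13), (E1) and (E3) give

$$
|\bar f-\Phi(x^*)|\le C\eta. \tag{15}
$$

**Step 2: The linear term at $e^\circ$.** Recall that $\gamma^*=(\bar q(\alpha-m),\bar q\rho,-\beta)$ and $\bar q\sigma=\beta/\sqrt n$. By (4), $\bar q\,\mathbb EV=\bar qr^2/2-\bar qm\alpha-\beta w$. Evaluating $V$ at its minimizer $e^\circ$ gives the identity

$$
\langle\gamma^*,\chi^\circ-x^*\rangle=\bar q(V-\mathbb EV)-\frac{\bar q}2\big[(\alpha^\circ-\alpha)^2+(\rho^\circ-\rho)^2\big]+\frac{\beta h_u\alpha^\circ}{\sqrt n}.
$$

Hence

$$
|\langle\gamma^*,\chi^\circ-x^*\rangle|\le C\Delta. \tag{16}
$$

Since $\gamma(0)=(0,0,-\bar\sigma)$ and $\tau\le Cw$, the first two coordinates of $\gamma^*$ are $O(r+w)$. So (16) and (E2) imply

$$
|w^\circ-w|\le C\Delta+C\eta w,\qquad\|\chi^\circ-x^*\|\le C\eta. \tag{17}
$$

**Step 3: A point with small loss.** If $w^\circ\ge0$, then (13), (16) and (17) give $\Phi_n(\chi^\circ)\le\Phi_n(x^*)+C\Delta$.

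If $w^\circ<0$, then (17) gives $w\le C\Delta$. In this case we use $e=0$. The subgradient inequality at $0$ gives

$$
\Phi_n(0)-\Phi_n(x^*)\le-\langle\gamma_n(0),x^*\rangle\le\eta r+Cw\le C\Delta.
$$

In both cases, (E3) shows that $\mathcal A(\mathcal F,\bar f+C_1\Delta)$ occurs, for a constant $C_1$.

**Step 4: Growth away from $e^\circ$.** Let $e\in\mathcal F$ have component $v$ orthogonal to $u$, and suppose $\chi:=\chi(e)\in\mathbb H$. Put

$$
\Gamma:=\|v-v^\circ\|^2-(\|v\|-\rho^\circ)^2\ge0.
$$

Then $\langle v^\circ,v-v^\circ\rangle=\rho^\circ(\|v\|-\rho^\circ)-\Gamma/2$. So (9), multiplied by $\bar q$, reads

$$
\Big\langle\big(\bar q(\alpha^\circ-m)-\beta h_u/\sqrt n,\ \bar q\rho^\circ,\ -\beta\big),\ \chi-\chi^\circ\Big\rangle\ge\frac{\bar q}2\Gamma.
$$

By (E2), the first vector is within $C\eta$ of $\gamma^*$. Together with (16) and (17), this gives

$$
\langle\gamma^*,\chi-x^*\rangle\ge c\Gamma-C\eta\|\chi-x^*\|-C\Delta.
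$$

Add (14), and absorb the term $C\eta\|\chi-x^*\|$ at the cost of $C\eta^2$. Since $\|e-e^\circ\|^2\le\Gamma+2\|\chi-x^*\|^2+C\eta^2$, we obtain

$$
\Phi_n(\chi(e))\ge\bar f+c\min(\|e-e^\circ\|^2,1)-C_2\Delta. \tag{18}
$$

### D.4 Conclusion

Let

$$
\mathcal F':=\{e\in\mathcal F:|\varphi(e)-\mathbb E\varphi(e^\circ)|\ge C_3\sqrt\Delta\}.
$$

On $\mathcal E$, every $e\in\mathcal F'$ satisfies $\|e-e^\circ\|\ge(C_3-1)\sqrt\Delta$. Choose $C_3$ large, and then the upper bound on $\eta$ small. By (18), neither $\mathcal A(\mathcal F',\bar f+C_1\Delta)$ nor $\mathcal A(\mathcal F,\bar f-2C_2\Delta)$ occurs on $\mathcal E$. By Step 3, $\mathcal A(\mathcal F,\bar f+C_1\Delta)$ does occur.

Now apply (12). Outside an event of probability at most $6\,\mathbb P(\mathcal E^c)$, the set

$$
\{e\in\mathcal F:f_n(\theta^\natural+e)\le\bar f+C_1\Delta\}
$$

is non-empty and disjoint from $\mathcal F'$, and $f_n>\bar f-2C_2\Delta$ on $\mathcal G$. The same argument with $\varphi=\|\cdot\|$ shows that this set is bounded, so minimizers exist.

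Inequality (15) depends only on $(z,y)$ and holds with probability at least $\mathbb P(\mathcal E)$. This proves both bounds. The last assertions follow from $|\mathbb E\|e^\circ\|-r|\le\sigma$. ∎

## Appendix E: Proof of Proposition 5.2

By Lemma 3.2, a minimizer of $\Phi$ over $\mathcal K$ that lies in $x(\Lambda_C)$ yields the required solution.

**Case (a).** For $e\in\mathcal F$, we have $\langle h,e\rangle\le(1+\|e\|)\sup_{v\in\mathcal F\cap\mathcal B}\langle h,v\rangle$. The supremum has $L^2$-norm at most $\kappa\sqrt n$. So every $x=(\alpha,\rho,w)\in\mathcal K$ with $\|x\|\le r_0$ has $w\le2\kappa$. For such $x$, Lemma 3.1 gives

$$
\Phi(x)\ge\Phi(0)-2\bar\sigma\kappa+c\|x\|^2.
$$

A minimizer over this compact part of $\mathcal K$ therefore has $\|x\|^2\le C\kappa<r_0^2$. By convexity it minimizes over $\mathcal K$. Part 3 of Lemma 3.1 applies to it, and $\tau\le Cw\le C\kappa$.

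**Case (b).** On $\mathcal K$ we have $|\alpha|\le M$ and $w\le M$. Since $\Phi$ is non-decreasing in $\rho\ge0$, we may also restrict to $\rho\le M$. So a minimizer exists.

On the event $Y=0$, we have $S-P=\tau b'(P)$ with $b'$ positive and increasing. Hence $\tau\psi\uparrow\infty$ on this event as $\tau\to\infty$. By monotone convergence and Dini's theorem, $\tau\beta\to\infty$ uniformly over bounded $(R,\alpha,\rho)$. So the minimizer lies in $x(\Lambda_C)$.

**Case (c).** Let $\Phi_\infty:=\mathbb E\inf_sL(Y,s)$. Given $Z$, the variable $L(Y,RZ)-\inf_sL(Y,s)$ is the Cramér transform of the law of $Y$, evaluated at $Y$. By Chernoff's bound, it exceeds $x$ with probability at most $2e^{-x}$. So $\inf_sL(Y,s)$ has bounded moments, and its empirical mean is $\Phi_\infty+O_{\mathbb P}(n^{-1/2})$.

For every $s$, we have $L(Y,P)\le L(Y,s)+(s-S)^2/(2\tau)$. Hence $\Phi(x(\lambda))\downarrow\Phi_\infty$ as $\tau\to\infty$. By Dini's theorem, the convergence is uniform over bounded $(R,\alpha,\rho)$. Consequently the set

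$$
\mathcal X:=\big\{x\in\mathbb H:\ (\alpha^2+\rho^2)^{1/2}\le M+1,\ \Phi(x)\ge\Phi_\infty+1/(2M)\big\}
$$

is contained in $x(\Lambda_C)$.

We now enlarge the constraint gradually. For $s>0$, let

$$
\mathcal F_s:=\min(s/M,1)\,\big(\mathcal F\cap\max(s,M)\mathcal B\big),
$$

and let $\mathcal K_s$ be its width profile. For $s<s'$, we have $\mathcal K_s\subseteq\mathcal K_{s'}\subseteq(s'/s)\mathcal K_s$. Call $s$ *good* if $\Phi$ has a minimizer $x_s$ over $\mathcal K_s$ that lies in $\mathcal X$.

All small $s$ are good when $n$ is large. Indeed, case (a) gives $\|x_s\|^2\le Cn^{-1/2}$. Also $\Phi(0)\ge\Phi_\infty+0.9/M$, by Chebyshev's inequality and $\mathrm{Dev}(\theta^\natural)\ge\mathrm{Dev}(\hat\theta)$.

Suppose $s$ is good. Apply Theorem 5.1 to $\mathcal F_s$, with $\eta$ a small constant. For large $n$, its conclusion holds together with the event in (c) with positive probability. Since $\mathcal F_s\subseteq\mathcal F$, we obtain $\Phi(x_s)\ge\Phi_\infty+3/(4M)$.

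The predicted error for $\mathcal F_s$ is also at most $M+1/2$. This is trivial if $s\le M$. If $s\ge M$, it holds because $\hat e$ is then a minimizer over $\mathcal F_s$ on that event. So $x_s$ satisfies both inequalities defining $\mathcal X$ with a fixed margin.

For $s'>s$ and $x\in\mathcal K_{s'}$, optimality of $x_s$ gives $\langle\nabla\Phi(x_s),(s/s')x-x_s\rangle\ge0$. If $\|x-x_s\|\le r_0$, Lemma 3.1 then gives

$$
\Phi(x)\ge\Phi(x_s)+c\|x-x_s\|^2-C(s'/s-1).
$$

Since $x_s\in\mathcal K_{s'}$, for $s'\le(1+c')s$ there is a minimizer $x_{s'}$ within $C\sqrt{c'}$ of $x_s$. For a small constant $c'$, all such $s'$ are good. By induction, every $s$ is good.

Let $s\to\infty$ along a sequence for which the corresponding solutions converge in $\Lambda_C$. We have $\Pi_{\mathcal F_s}\to\Pi_{\mathcal F}$ locally uniformly, and $\|\Pi_{\mathcal F_s}(v)\|\le\|v\|$. By dominated convergence, the limit solves (4) for $\mathcal F$.

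**The converse.** Since $\partial_w\Phi=-\beta\le-c$ near $x(\lambda)$,

$$
\Phi(x(\lambda))-\Phi_\infty\ge\Phi(x(\lambda))-\Phi\big(x(\lambda)+(0,0,r_0)\big)\ge cr_0.
$$

The claim now follows from Theorem 5.1. ∎

## Appendix F: Proof of Corollary 6.1

Here $H=\bar\sigma^2(I_p-uu^T)+Juu^T$, with $J:=\mathbb E[Z^2b''(RZ)]$. At $\lambda=0$, the gradient of $\mathbb E\psi Z$ in $\lambda$ is $(J,0,0)$. So Lemma 3.1 gives

$$
\bar q=\bar\sigma^2+O(r+\tau),\qquad\beta=\bar\sigma+O(r+\tau),\qquad\mathbb E\psi Z=J\alpha+O(r^2+\tau^2).
$$

Multiplying (9) by $\bar\sigma\bar q/\beta$ gives $\langle G,e^F-e^\circ\rangle\ge0$, where

$$
G:=\frac{\bar\sigma}\beta\big(\bar q(e^\circ-\alpha u)+(\mathbb E\psi Z)u\big)-\frac{\bar\sigma h}{\sqrt n}.
$$

Optimality of $e^F$ gives $\langle He^F-H^{1/2}h/\sqrt n,\ e^\circ-e^F\rangle\ge0$. Adding the two inequalities,

$$
\|e^\circ-e^F\|_H^2\le\big\langle He^\circ-H^{1/2}h/\sqrt n-G,\ e^\circ-e^F\big\rangle.
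$$

Consider the first vector on the right, in the notation of Appendix D. Its component orthogonal to $u$ is $O(r+\tau)\,v^\circ$. Its component along $u$ is

$$
O\big(r^2+\tau^2+|\alpha^\circ-\alpha|+|h_u|/\sqrt n\big).
$$

Therefore

$$
\big(\mathbb E\|e^\circ-e^F\|^2\big)^{1/2}\le C(r^2+\tau^2+n^{-1/2}).
$$

By Proposition 5.2(a), $r\le C\sqrt\kappa$ and $\tau\le C\kappa$. For small $\kappa$, the triangle inequality then gives $r\le C(r_F+\kappa^2+n^{-1/2})$, and (6) follows.

The variable $\|e^F\|_H$ is an $n^{-1/2}$-Lipschitz function of $h$, so its mean is within $n^{-1/2}$ of $r_F$. Theorem 5.1, applied to a constant multiple of $\|\cdot\|_H$, gives the last assertion. ∎
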